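# Random Features for the $p$-Radius of Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The $p$-radius of a finite family of matrices is the growth rate of the $p$-th moment of their products. It is given by an eigenvalue when $p$ is an even integer. For other exponents, including $p=1$, the guaranteed algorithms known to us for general matrices take time exponential in the dimension or in the inverse accuracy. We give a fully polynomial randomized approximation scheme for every fixed rational $p>0$, with no positivity, invertibility or irreducibility assumption. We view long products as a feature map built by repeated tensoring, and compress it after each layer by leverage score sampling. A trace formula, whose error does not depend on the matrix entries, converts these features into the limiting growth rate. As an application, we approximate the affinity dimension of self-affine sets in any fixed ambient dimension in time polynomial in the inverse accuracy. We also prove that high precision is #P-hard unless $p$ is an even integer, and that our dependence $d^{O(p)}$ on the dimension is necessary under Gap-ETH.

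## 1 Introduction

Many questions in analysis and control depend on how fast a long product of matrices grows on average. For real $d\times d$ matrices $A_1,\dots,A_m$ and $p>0$, this growth is measured by the *$p$-radius*

$$\rho_p=\lim_{n\to\infty}\Big(\frac1{m^n}\sum_{w\in[m]^n}\|A_{w_n}\cdots A_{w_1}\|^p\Big)^{1/(pn)}.$$

Jia (1995) and Wang (1996) introduced it to study subdivision schemes and wavelets in $L_p$. It also decides the moment stability of randomly switched linear systems (Ogura et al., 2016). Up to normalization, its logarithm is the generalized Lyapunov exponent of statistical physics and the matrix pressure of fractal geometry (Morris, 2022).

The $p$-radius has a closed form when $p$ is an even integer (Protasov, 1997; Zhou, 1998), or when $p$ is an integer and the matrices preserve a proper cone (Blondel & Nesterov, 2005). Jungers & Protasov (2011) raised the question of its complexity in general. They proved hardness when $p$ is allowed to grow, and gave approximations whose guaranteed cost is exponential in the inverse accuracy. To our knowledge, the following question has remained open, already for two matrices and $p=1$.

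> For fixed $p$, can the $p$-radius be approximated within a factor $1+\varepsilon$ in time polynomial in the input length and $1/\varepsilon$?

We answer it with a randomized algorithm based on an idea of Han et al. (2021). Their feature map for the neural tangent kernel takes a tensor product at every layer, so its dimension is exponential in the depth. They remove this growth by compressing each tensor product as soon as it is formed. They also sample features from cheap upper bounds on leverage scores, and pass spectral approximations through a tensor product by a monotonicity argument.

The neural tangent kernel is a second moment of products of random Jacobians. We show that these steps extend to every positive moment of a product of independent matrices from a finite family. Our results are as follows.

- Polynomially many features estimate the $p$-th moment of any linear function of a long product, with relative error (Theorem 1).
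- Moments of traces at $d^2$ lengths determine the $p$-radius, with an explicit error that is independent of the entries (Theorem 2).
- Together these give a fully polynomial randomized approximation scheme (FPRAS) for the $p$-radius, which is our main result (Theorem 3). A similar guarantee follows for the affinity dimension (Theorem 4).
- Under standard assumptions, the running time cannot be polynomial in $\log(1/\varepsilon)$ unless $p$ is even, and its exponent must grow linearly with $p$ (Theorems 5 and 6).

**Related works.** Protasov (1997) gave a geometric algorithm whose cost is exponential in $d$. Ogura et al. (2016) gave computable lower bounds. Morris (2016) gave convergent two-sided bounds that sum over all words of a given length. Much faster convergence is known for positive or dominated matrices (Pollicott & Vytnova, 2015; Morris, 2022). The closest algorithm to ours is the Monte Carlo method of Vanneste (2010), which resamples products according to their norms and has no worst-case polynomial guarantee. Theorem 2 is a counterpart, for finite $p$, of Bochi's inequality for the joint spectral radius (Bochi, 2003; Breuillard, 2022).

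Several of our tools are borrowed. Recursive sketching of tensor products is due to Ahle et al. (2020). The $\ell_p$ leverage scores are the sensitivities of Langberg & Schulman (2010). We bound them by applying the peeling method of Varadarajan & Xiao (2012) to barycentric spanners (Awerbuch & Kleinberg, 2008).

Layerwise compression also appears in approximate counting (Arenas et al., 2021) and in estimating total variation distance (Feng et al., 2024). We recall a recent use of Lewis weights for the latter task on mixtures of product distributions, although we cannot give a precise reference. We therefore claim no priority for the sampling principle behind Theorem 1. Our contribution concerns the infinite-length limit.

## 2 Preliminaries

**Notations.** We write $[m]=\{1,\dots,m\}$, $\otimes$ for the Kronecker product, $\|A\|$ for the operator norm, and $E_{ab}$ for the matrix units. Throughout, $D=d^2$ and $\bar p=\max(1,p)$. Inputs to algorithms are rational, and time counts bit operations. We often use

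$$|y_1+\dots+y_r|^p\le r^{\bar p-1}\big(|y_1|^p+\dots+|y_r|^p\big). \tag{1}$$

### 2.1 Weighted Families and the $p$-Radius

A *family* $\mathcal A$ is a finite list of pairs $(\alpha,A)$ with $\alpha>0$ and $A\in\mathbb R^{d\times d}$. The product $\mathcal A\mathcal B$ lists all pairs $(\alpha\beta,AB)$ with $(\alpha,A)\in\mathcal A$ and $(\beta,B)\in\mathcal B$. We set $\mathcal A^0=\{(1,I)\}$ and

$$R_p(\mathcal A)=\lim_{n\to\infty}\Big(\sum_{(\alpha,A)\in\mathcal A^n}\alpha\|A\|^p\Big)^{1/n}.$$

The limit exists by submultiplicativity and does not depend on the norm. With all weights equal to $1/m$ we have $\rho_p=R_p^{1/p}$, so it suffices to approximate $R_p$.

### 2.2 Features and Leverage Scores

We attach to a family the linear feature map

$$\Phi_{\mathcal A}(X)=\big(\alpha^{1/p}\operatorname{tr}(XA)\big)_{(\alpha,A)\in\mathcal A},\qquad X\in\mathbb R^{d\times d},$$

and the function

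$$F_{\mathcal A}(X)=\|\Phi_{\mathcal A}(X)\|_p^p=\sum_{(\alpha,A)\in\mathcal A}\alpha\,|\operatorname{tr}(XA)|^p .$$

For $p=2$ this is the quadratic form of a kernel matrix. For $p=1$ it is a two-layer ReLU network with two neurons per matrix.

Let $\mathcal U=\{(\gamma_j,B_j)\}_{j\in[J]}$ be a family of nonzero matrices. Its *$\ell_p$ leverage scores* are

$$\tau_j=\sup_{X:\,F_{\mathcal U}(X)>0}\frac{\gamma_j|\operatorname{tr}(XB_j)|^p}{F_{\mathcal U}(X)}.$$

These are the usual leverage scores when $p=2$.

## 3 Efficient Random Features for Matrix Products via Sampling

Expanding $A$ in matrix units gives the recursion

$$\Phi_{\mathcal A^{\ell}}(X)=\sum_{a,b\in[d]}\Phi_{\mathcal A}(E_{ba})\otimes\Phi_{\mathcal A^{\ell-1}}(XE_{ab}).$$

As in Han et al. (2021), each layer multiplies the number of features, which reaches $m^\ell$. We reduce it to $N$ after every layer.

Sampling products by their norms is unsafe here, because a product of tiny norm may be the only one that later factors do not annihilate. Leverage scores protect against every possible continuation. The following upper bound on them is enough for us.

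**Lemma 1.** *Given $p$ and a family $\mathcal U$ of $J\ge1$ nonzero matrices, one can compute a positive probability vector $q$ such that*

$$\tau_j\le(8D)^{\bar p}(1+\ln J)\,q_j\qquad\text{for all }j\in[J].$$

*The time is polynomial in the input length and $1/p$. Each $q_j$ is rational, with bit length polynomial in $J$ alone.*

Appendix B.1 contains the proof. Algorithm 1 gives the resulting construction.

---

**Algorithm 1** Random features for matrix products

1. **Input:** a family $\mathcal A$ of $m$ matrices, exponent $p$, depth $L$, feature dimension $N$.
2. Set $\mathcal S_0\leftarrow\{(1,I)\}$.
3. For $\ell=1,\dots,L$:
   - Form $\mathcal U=\mathcal A\mathcal S_{\ell-1}$ and delete its zero matrices. Write $\mathcal U=\{(\gamma_j,B_j)\}_j$.
   - If $\mathcal U$ is empty, let $\mathcal S_\ell$ be empty.
   - Otherwise compute $q$ by Lemma 1, draw $j_1,\dots,j_N$ independently from $q$, and set $\mathcal S_\ell\leftarrow\{(\gamma_{j_i}/(Nq_{j_i}),\,B_{j_i})\}_{i\in[N]}$.
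4. **Return** $\mathcal S_1,\dots,\mathcal S_L$.

---

**Theorem 1.** *Let $\Lambda=(8D)^{\bar p}(1+\ln(mN))$. For every fixed $X$ and every $n\le L$, the output of Algorithm 1 satisfies*

$$\mathbb E\,F_{\mathcal S_n}(X)=F_{\mathcal A^n}(X),\qquad \operatorname{Var}F_{\mathcal S_n}(X)\le\big(e^{n\Lambda/N}-1\big)F_{\mathcal A^n}(X)^2 .$$

Appendix A.1 contains the proof. A feature dimension nearly linear in the depth thus gives constant relative error, however much cancellation occurs in the products.

## 4 Approximation for the $p$-Radius

It remains to pass from finite products to the limit. The sequence defining $R_p$ converges at a rate that depends on the entries, as a Jordan block with a large off-diagonal entry shows. We therefore work with traces, which are invariant under a change of basis.

### 4.1 A Trace Formula with Uniform Error

Han et al. (2021) use the Schur product theorem to carry a spectral inequality through a tensor product. The next lemma plays this role for every $p$ and every depth.

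**Lemma 2.** *If $F_{\mathcal A}\le cF_{\mathcal B}$ pointwise, then $F_{\mathcal A^k}\le c^kF_{\mathcal B^k}$ for all $k\ge1$, and $R_p(\mathcal A)\le cR_p(\mathcal B)$.*

If we accept a distortion polynomial in $d$, any family can be replaced by a small one.

**Lemma 3.** *For every family $\mathcal A$ there is a family $\mathcal C$ of at most $D$ matrices, with unit weights, such that $D^{-1}F_{\mathcal C}\le F_{\mathcal A}\le D^{\bar p-1}F_{\mathcal C}$.*

These lemmas are proved in Appendices B.2 and B.3. Now define

$$T_n(\mathcal A)=F_{\mathcal A^n}(I)=\sum_{(\alpha,A)\in\mathcal A^n}\alpha|\operatorname{tr}A|^p,\qquad G_n(\mathcal A)=\max_{k\in[D]}T_{nk}(\mathcal A)^{1/(nk)}.$$

**Theorem 2.** *For every family $\mathcal A$, every real $p>0$ and every $n\ge1$,*

$$(2D)^{-3\bar p/n}R_p(\mathcal A)\le G_n(\mathcal A)\le(2D)^{3\bar p/n}R_p(\mathcal A).$$

Appendix A.2 contains the proof. It replaces the $m^n$ matrices of $\mathcal A^n$ by at most $D$ matrices. For so few matrices, the $p$-th and second moments differ by only $D^{O(\bar p)}$ per step, and the second moment is governed by a single matrix. The $n$-th root then makes all these losses small.

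### 4.2 A Fully Polynomial Approximation Scheme

Our estimator runs Algorithm 1 to depth $L=nD$ and returns

$$\widehat R=\max_{k\in[D]}F_{\mathcal S_{nk}}(I)^{1/(nk)}. \tag{2}$$

**Theorem 3.** *There is a randomized algorithm that takes any rational family $\mathcal A$, a rational $p>0$ and $\varepsilon,\delta\in(0,1)$, and outputs $\widetilde R$ with*

$$\Pr\big[e^{-\varepsilon}R_p(\mathcal A)\le\widetilde R\le e^{\varepsilon}R_p(\mathcal A)\big]\ge1-\delta .$$

*Its running time is polynomial in the input length, $1/\varepsilon$, $1/p$, $(2d)^p$ and $\log(1/\delta)$. In particular, the $p$-radius has an FPRAS for every fixed rational $p>0$.*

Appendix A.3 contains the proof. For $p\le1$, the algorithm uses $d^2/\varepsilon$ layers of $d^4/\varepsilon$ features, up to logarithmic factors. The degree of the polynomial in Theorem 3 is an absolute constant, so $p$ may tend to zero with $\varepsilon$. We use this in the next section.

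## 5 Application and Lower Bounds

### 5.1 Affinity Dimension of Self-Affine Sets

Let $A_1,\dots,A_m$ be the invertible linear parts of affine contractions of $\mathbb R^d$. For a matrix with singular values $\sigma_1\ge\dots\ge\sigma_d$, an integer $0\le k<d$ and $s\in[k,k+1]$, put $\varphi^s(A)=\sigma_1\cdots\sigma_k\sigma_{k+1}^{s-k}$. Define

$$P(s)=\lim_{n\to\infty}\frac1n\ln\sum_{w\in[m]^n}\varphi^s(A_{w_n}\cdots A_{w_1}),\qquad s^*=\sup\{s\in[0,d]:P(s)\ge0\}.$$

The number $s^*$ is the affinity dimension, capped at $d$. For sufficiently strong contractions and almost all translations, it is the Hausdorff dimension of the attractor (Falconer, 1988). Morris (2016) showed that it is computable. We obtain a polynomial bound that needs no positivity or domination.

**Theorem 4.** *Fix $d$. Given invertible rational matrices with $\|A_i\|\le1-\eta$, one can compute $s^*$ to additive error $\varepsilon$, with probability at least $1-\delta$, in time polynomial in the input length, $1/\varepsilon$, $1/\eta$ and $\log(1/\delta)$.*

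Appendix A.4 contains the proof. Here the degree of the polynomial depends on $d$.

### 5.2 Dependence on the Accuracy and the Exponent

For fixed even $p$, the number $R_p$ is the spectral radius of $\sum\alpha A^{\otimes p}$, so $b$ bits of it can be found in time polynomial in $b$ and the input length. No other rational exponent behaves this way unless $\mathrm{FP}=\#\mathrm P$.

**Theorem 5.** *Fix a rational $p>0$ that is not an even integer. Given two integer matrices with unit weights and $b$ in unary, it is #P-hard under Turing reductions to compute $R_p$ to relative error $2^{-b}$.*

Our last result assumes the randomized Gap Exponential Time Hypothesis (Gap-ETH) of Dinur (2016) and Manurangsi & Raghavendra (2017). It asserts the following for some constants $\beta,\gamma>0$. No randomized $O(2^{\beta n})$-time algorithm distinguishes satisfiable 3-CNF formulas with $n$ variables and $O(n)$ clauses from those in which every assignment violates at least a $\gamma$ fraction of the clauses.

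**Theorem 6.** *Assume randomized Gap-ETH. There is $c>0$ such that, for every sufficiently large fixed $p$, no randomized $O(d^{cp})$-time algorithm approximates $R_p$ within a factor $2$. This holds even for two $\{0,1\}$-matrices with unit weights.*

Appendices A.5 and A.6 contain the proofs. The second adds standard randomized gap amplification to the clause-counting reduction of Tsitsiklis & Blondel (1997).

## 6 Conclusion

Compressing a tensor recursion after every layer gives an FPRAS for the $p$-radius of arbitrary rational matrices at each fixed rational $p>0$. Under standard assumptions, high precision is tractable exactly for even $p$, and the exponent of $d$ must be linear in $p$. Our results are theoretical, and we have not optimized the polynomials. Whether a deterministic fully polynomial scheme exists remains open.

## A Proof of Theorems

### A.1 Proof of Theorem 1

For $0\le\ell\le n$, let $Z_\ell=F_{\mathcal A^{n-\ell}\mathcal S_\ell}(X)$. This is the value obtained when only the first $\ell$ layers are compressed. Thus $Z_0=F_{\mathcal A^n}(X)$ and $Z_n=F_{\mathcal S_n}(X)$.

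Condition on the first $\ell-1$ layers, and let $\mathcal U=\{(\gamma_j,B_j)\}$ be the family formed at layer $\ell$. If it is empty, then $Z_\ell=Z_{\ell-1}=0$. Otherwise $Z_{\ell-1}=\sum_jy_j$, where

$$y_j=\sum_{(\alpha,C)\in\mathcal A^{n-\ell}}\alpha\gamma_j|\operatorname{tr}(XCB_j)|^p .$$

Apply the definition of $\tau_j$ to each matrix $XC$, and then Lemma 1 with $J\le mN$. This gives

$$y_j\le\tau_j\sum_{(\alpha,C)\in\mathcal A^{n-\ell}}\alpha F_{\mathcal U}(XC)=\tau_jZ_{\ell-1}\le\Lambda q_jZ_{\ell-1}.$$

By construction, $Z_\ell=\frac1N\sum_{i=1}^Ny_{j_i}/q_{j_i}$. Its conditional mean is $Z_{\ell-1}$, and its conditional variance is at most

$$\frac1N\sum_j\frac{y_j^2}{q_j}\le\frac\Lambda NZ_{\ell-1}^2 .$$

By induction, $\mathbb EZ_n=Z_0$ and $\mathbb EZ_n^2\le(1+\Lambda/N)^nZ_0^2\le e^{n\Lambda/N}Z_0^2$. ∎

### A.2 Proof of Theorem 2

We have $R_p(\mathcal A^n)=R_p(\mathcal A)^n$ and $G_1(\mathcal A^n)=G_n(\mathcal A)^n$. It therefore suffices to treat $n=1$, and we write $G=G_1$.

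Let $\mathcal C$ be given by Lemma 3. Applying Lemma 2 in both directions gives

$$D^{-1}R_p(\mathcal C)\le R_p(\mathcal A)\le D^{\bar p-1}R_p(\mathcal C),\qquad D^{-1}G(\mathcal C)\le G(\mathcal A)\le D^{\bar p-1}G(\mathcal C). \tag{3}$$

Let $M=\sum_{C\in\mathcal C}C\otimes C\in\mathbb R^{D\times D}$, and let $\lambda$ be its spectral radius. Then $M^k=\sum_{C\in\mathcal C^k}C\otimes C$, so $\operatorname{tr}M^k=\sum_{C\in\mathcal C^k}(\operatorname{tr}C)^2\ge0$. Put $\theta=\max_{k\in[D]}(\operatorname{tr}M^k)^{1/k}$.

**Claim 1.** *We have $D^{-p/2}\lambda^{p/2}\le R_p(\mathcal C)\le D\lambda^{p/2}$ and $D^{-p/2}\theta^{p/2}\le G(\mathcal C)\le D\theta^{p/2}$.*

*Proof.* Let $u=\sum_ae_a\otimes e_a$. Then

$$\|M^k\|\le\sum_{C\in\mathcal C^k}\|C\|^2\le\sum_{C\in\mathcal C^k}\|C\|_F^2=u^\top M^ku\le d\|M^k\|.$$

Gelfand's formula gives $R_2(\mathcal C)=\lambda$. For any vector $z$ with at most $D^k$ entries, comparison with its largest entry shows that

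$$D^{-kp/2}\|z\|_2^p\le\|z\|_p^p\le D^k\|z\|_2^p .$$

For the first assertion, apply this to $z=(\|C\|)_{C\in\mathcal C^k}$, take $k$-th roots and let $k\to\infty$. For the second, apply it to $z=(\operatorname{tr}C)_{C\in\mathcal C^k}$, take $k$-th roots and maximize over $k\in[D]$. ∎

**Claim 2.** *We have $\lambda/2\le\theta\le D\lambda$.*

*Proof.* The upper bound follows from $\operatorname{tr}M^k\le D\lambda^k$. Write the characteristic polynomial of $M$ as $\sum_{k=0}^Dc_kz^{D-k}$, with $c_0=1$. Newton's identities state that

$$kc_k=-\sum_{i=1}^kc_{k-i}\operatorname{tr}M^i\qquad(k\in[D]).$$

By induction, $|c_k|\le\theta^k$. A root with $|z|>2\theta$ would satisfy $1\le\sum_{k=1}^D(\theta/|z|)^k<1$, which is impossible. ∎

Combining (3) with the two claims, we obtain

$$G(\mathcal A)\le D^{\bar p}\theta^{p/2}\le D^{\bar p+p/2}\lambda^{p/2}\le D^{\bar p+p+1}R_p(\mathcal A),$$

$$R_p(\mathcal A)\le D^{\bar p}\lambda^{p/2}\le D^{\bar p}(2\theta)^{p/2}\le D^{\bar p+1}(2D)^{p/2}G(\mathcal A).$$

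Both constants are at most $(2D)^{3\bar p}$. ∎

### A.3 Proof of Theorem 3

**Parameters.** Take $n=\lceil12\bar p\ln(2D)/\varepsilon\rceil$ and $L=nD$. Choose $N$ so that $N\ge64L\Lambda$, where $\Lambda$ is as in Theorem 1. With $B=L(8D)^{\bar p}$, some $N=O(B\log(mB))$ suffices. Write $\widehat T_\ell=F_{\mathcal S_\ell}(I)$ and $T_\ell=T_\ell(\mathcal A)$.

**Accuracy.** By Theorem 1, the nonnegative variable $\widehat T_\ell$ has mean $T_\ell$ and variance at most $(e^{1/64}-1)T_\ell^2\le T_\ell^2/32$. In particular, it vanishes almost surely when $T_\ell=0$.

By Markov's inequality and a union bound, with probability at least $7/8$ we have $\widehat T_{nk}\le8D\,T_{nk}$ for all $k\in[D]$. Fix a $k$ attaining the maximum in $G_n(\mathcal A)$. By Chebyshev's inequality, $\widehat T_{nk}\ge T_{nk}/2$ with probability at least $7/8$. When both events hold, the estimator (2) satisfies

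$$2^{-1/n}G_n(\mathcal A)\le\widehat R\le(8D)^{1/n}G_n(\mathcal A).$$

Since $8D\le(2D)^{3\bar p}$, Theorem 2 places $\widehat R$ within a factor $(2D)^{6\bar p/n}\le e^{\varepsilon/2}$ of $R_p(\mathcal A)$.

**Running time.** Every stored matrix is an exact product of at most $L$ input matrices. Every stored weight is a product of at most $L$ input weights and at most $L$ numbers $1/(Nq_j)$. By Lemma 1, each of the latter has bit length polynomial in $mN$. Hence all stored numbers have polynomial length, and each layer takes polynomial time.

Each draw from $q$ is made exactly by rejection sampling from fair bits. We abort after polynomially many trials, which adds at most $1/20$ to the total failure probability.

Each $\widehat T_\ell$ is a sum of nonnegative terms $\gamma|t|^p$ with $\gamma$ and $t$ known exactly. We can therefore detect zeros exactly and evaluate (2) within a factor $e^{\varepsilon/2}$ in polynomial time. One run succeeds with probability at least $0.7$. The median of $O(1+\log(1/\delta))$ independent runs succeeds with probability at least $1-\delta$. Finally, $(8D)^p\le(2d)^{3p}$, which gives the stated time bound. ∎

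### A.4 Proof of Theorem 4

Let $r=\lceil2/\varepsilon\rceil$, and consider a grid point $s=k+j/r$ with $0\le k<d$ and $0\le j\le r$. As in Morris (2016), we express $\varphi^s$ as a power of a norm through a tensor representation. Set

$$\pi(A)=\operatorname{Sym}^{r-j}(\wedge^kA)\otimes\operatorname{Sym}^{j}(\wedge^{k+1}A).$$

The map $\pi$ is multiplicative. In the induced Euclidean norms,

$$\|\pi(A)\|=\|\wedge^kA\|^{r-j}\,\|\wedge^{k+1}A\|^j=\varphi^s(A)^r .$$

Hence $e^{P(s)}=R_{1/r}(\{(1,\pi(A_i))\}_{i\in[m]})$.

The dimension of $\pi$ is at most $(r+1)^{2^d}$. In monomial bases, the matrices $\pi(A_i)$ are rational and can be computed in polynomial time for fixed $d$. This change of basis does not affect $R_{1/r}$. Theorem 3 with $p=1/r$ thus gives, in the stated time and with probability at least $1-\delta$, estimates satisfying $|\widehat P(s)-P(s)|\le\eta/r$ at all $dr+1$ grid points.

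Output the largest grid point $\hat s$ with $\widehat P(\hat s)\ge-\eta/r$. The point $0$ qualifies, because $P(0)=\ln m\ge0$. For $s\le s'$, the inequality $\varphi^{s'}(A)\le\varphi^s(A)\|A\|^{s'-s}$ gives

$$P(s')\le P(s)-\eta(s'-s).$$

Every grid point below $s^*$ therefore has $P\ge0$ and qualifies, so $\hat s\ge s^*-1/r$. If $s>s^*+2/r$, then $P(s)\le P(s-2/r)-2\eta/r<-2\eta/r$, so $s$ does not qualify. Thus $|\hat s-s^*|\le2/r\le\varepsilon$. ∎

### A.5 Proof of Theorem 5

Both lower bounds use the next lemma, which is proved in Appendix B.4.

**Lemma 4.** *Let $n\ge2$ and $f(x)=W_n(x_n)\cdots W_1(x_1)$ for $x\in\{0,1\}^n$, where $W_t(0),W_t(1)\in\mathbb R^{d_t\times d_{t-1}}$ and $d_0=d_n=1$. One can form two matrices of dimension $d_0+\dots+d_{n-1}$, whose nonzero entries are entries of the $W_t$, such that with unit weights*

$$R_p^{\,n}=\sum_{x\in\{0,1\}^n}|f(x)|^p.$$

Let $K=\lceil p\rceil+1$ and $g(y)=|y|^p$. Let $\Delta^K$ be the $K$-th forward difference with step one. If $\Delta^Kg$ vanished on all of $\mathbb Z$, then $g$ would agree on $\mathbb Z$ with a polynomial. Its growth would force $p$ to be an integer, and its values at positive integers would force the polynomial to be $y^p$. Its value at $-1$ would then force $p$ to be even. Hence there is an integer $j_0$, depending only on $p$, with $c_p:=\Delta^Kg(j_0)\ne0$.

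We reduce from the #P-complete problem of counting subset sums. Given integers $a_1,\dots,a_n,t$ with $n\ge2$, let $h(x)=\sum_ia_ix_i-t$, and let $Z$ be the number of its zeros in $\{0,1\}^n$. For integers $Q$ and $j$, the function $Qh(x)+j$ has the form required by Lemma 4, with

$$W_1(z)=\begin{pmatrix}Q(a_1z-t)+j\\1\end{pmatrix},\quad W_i(z)=\begin{pmatrix}1&Qa_iz\\0&1\end{pmatrix}\ \ (1<i<n),\quad W_n(z)=\begin{pmatrix}1&Qa_nz\end{pmatrix}.$$

So $S_j=\sum_x|Qh(x)+j|^p$ equals $R_p^{\,n}$ for an explicit pair of integer matrices. Moreover,

$$\sum_{i=0}^K(-1)^{K-i}\binom KiS_{j_0+i}=\sum_x\Delta^Kg\big(Qh(x)+j_0\big). \tag{4}$$

Each zero of $h$ contributes $c_p$ to the right side. Suppose $h(x)\ne0$ and $Q\ge2(|j_0|+K)$. The corresponding term then equals $g^{(K)}(\xi)$ for some $|\xi|\ge Q/2$. Since $p-K\le-1$, this term is $O_p(1/Q)$. Thus (4) equals $c_pZ+O_p(2^n/Q)$.

Take $Q$ to be a sufficiently large constant multiple of $2^n$, so that the error is below $|c_p|/4$. Each $S_j$ is at most exponential in the input length. Polynomially many bits of $R_p$ therefore determine $S_j$ within $2^{-K}|c_p|/8$. Dividing (4) by $c_p$ and rounding recovers $Z$. ∎

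### A.6 Proof of Theorem 6

Take a Gap-ETH instance with $n$ variables. Set $k=\lceil4n/(\gamma p)\rceil$, and choose an integer $H$ between $ne^{\gamma k}$ and $2ne^{\gamma k}$. Draw $H$ lists of $k$ clauses, with all clauses chosen independently and uniformly. Let $f(x)$ count the lists whose clauses are all satisfied by $x$.

The function $f$ has the form required by Lemma 4, with $\{0,1\}$-entries and $d_t\le H2^k$. An intermediate coordinate records one list and the subset of its clauses satisfied so far. The first layer starts all lists, and the last layer sums the accepting states. For large $n$, the resulting matrices have dimension $d\le2^{Cn/p}$, where $C$ depends only on $\gamma$.

If the formula is satisfiable, then $\sum_xf(x)^p\ge H^p\ge e^{4n}$, so $R_p\ge e^4$.

In the other case, each $f(x)$ is binomial with mean at most $H(1-\gamma)^k\le2n$. The Chernoff bound gives $\Pr[f(x)\ge12n]\le2^{-12n}$. With probability $1-o(1)$, we therefore have $f(x)<12n$ for all $x$. Then $R_p\le2(12n)^{p/n}\le3$ for large $n$.

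An approximation within a factor $2$ separates the two cases. With $c=\beta/C$, an $O(d^{cp})$-time algorithm would do so in time $O(2^{\beta n})$. Writing down the matrices takes time $2^{O(n/p)}$, which is also $O(2^{\beta n})$ when $p$ is large. This contradicts Gap-ETH. ∎

## B Proof of Lemmas

### B.1 Proof of Lemma 1

By approximating $(\log_2\gamma_j)/p$, find integers $e_j$ with $\gamma_j^{1/p}\le2^{e_j}\le4\gamma_j^{1/p}$. Put $V_j=2^{e_j}B_j$. These rational matrices have bit length polynomial in the input length and $1/p$.

Any nonempty collection of the $V_j$ contains a basis of its span in which every member has coefficients of absolute value at most $2$. To find one, start from any basis within the collection. Whenever a member has a coefficient of absolute value above $2$, exchange it with the corresponding basis element. Each exchange multiplies the Gram determinant by more than $4$. All these determinants are positive rationals of polynomial bit length, so there are only polynomially many exchanges.

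Let $I_1$ index such a basis for the whole collection. Remove it, let $I_2$ index such a basis for the remainder, and continue until nothing is left. Each $I_s$ has at most $D$ elements. Define $t(j)$ by $j\in I_{t(j)}$.

For every $s\le t(j)$, the matrix $V_j$ was still present when $I_s$ was chosen. By (1), for every $X$,

$$\gamma_j|\operatorname{tr}(XB_j)|^p\le|\operatorname{tr}(XV_j)|^p\le2^pD^{\bar p-1}\sum_{i\in I_s}|\operatorname{tr}(XV_i)|^p\le8^pD^{\bar p-1}\sum_{i\in I_s}\gamma_i|\operatorname{tr}(XB_i)|^p .$$

The sets $I_s$ are disjoint, so summing over $s\le t(j)$ yields $\tau_j\le8^pD^{\bar p-1}/t(j)$. Define

$$q_j=\frac{1/t(j)}{\sum_i1/t(i)}.$$

The denominator is at most $D(1+\ln J)$, which gives the claimed bound. Since $t(i)\le J$ for all $i$, the bit length of $q_j$ is polynomial in $J$. ∎

### B.2 Proof of Lemma 2

For any families $\mathcal P$ and $\mathcal Q$, cyclicity of the trace gives

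$$F_{\mathcal P\mathcal A\mathcal Q}(X)=\sum_{(\alpha,P)\in\mathcal P}\ \sum_{(\beta,Q)\in\mathcal Q}\alpha\beta\,F_{\mathcal A}(QXP)\le c\,F_{\mathcal P\mathcal B\mathcal Q}(X).$$

Replacing the $k$ factors of $\mathcal A^k$ one at a time proves the first assertion.

For the second, note that $\sum_{a,b}F_{\mathcal A^k}(E_{ab})$ and $\sum_{(\alpha,A)\in\mathcal A^k}\alpha\|A\|^p$ agree up to factors depending only on $d$ and $p$. The same holds for $\mathcal B$. Take $k$-th roots and let $k\to\infty$. ∎

### B.3 Proof of Lemma 3

We use Auerbach's maximal volume argument, which does not need convexity. Let $V$ be the range of $\Phi_{\mathcal A}$, and let $r\le D$ be its dimension. If $r=0$, let $\mathcal C$ consist of the zero matrix.

Otherwise, choose $v_1,\dots,v_r$ in the compact set $\{v\in V:\|v\|_p=1\}$ to maximize the absolute value of their determinant in a fixed basis of $V$. They form a basis. Let $v=\sum_jc_jv_j$ be nonzero. Replacing $v_j$ by $v/\|v\|_p$ multiplies the determinant by $c_j/\|v\|_p$, so $|c_j|\le\|v\|_p$. Together with (1), applied in each coordinate, this gives

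$$D^{-1}\sum_j|c_j|^p\le\|v\|_p^p\le D^{\bar p-1}\sum_j|c_j|^p .$$

For $v=\Phi_{\mathcal A}(X)$, each $c_j$ is linear in $X$, so $c_j=\operatorname{tr}(XC_j)$ for some matrix $C_j$. Take $\mathcal C=\{(1,C_j)\}_{j\in[r]}$. ∎

### B.4 Proof of Lemma 4

Work on $\bigoplus_{t=0}^{n-1}\mathbb R^{d_t}$, and identify block $n$ with block $0$. For $z\in\{0,1\}$, let $A_z$ map block $t-1$ to block $t$ by $W_t(z)$, for each $t\in[n]$. Put $S=\sum_x|f(x)|^p$.

For a word $w$ of length $nk$, the product $A_w=A_{w_{nk}}\cdots A_{w_1}$ is block diagonal. Its block $0$ is the product of the values of $f$ on the $k$ consecutive subwords of length $n$. Hence $\sum_w\|A_w\|^p\ge S^k$.

Starting from any block $t$, the first $n-t$ letters lead to block $0$. The next $n(k-1)$ letters make $k-1$ full cycles, and the last $t$ letters return to block $t$. So block $t$ of $A_w$ is a matrix from a fixed finite set, multiplied by $k-1$ values of $f$ on disjoint subwords. Summing over blocks and words gives $\sum_w\|A_w\|^p\le C\,S^{k-1}$ for $k\ge2$, with $C$ independent of $k$. Taking $k$-th roots and letting $k\to\infty$ gives $R_p^{\,n}=S$. ∎
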